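\documentclass[pra,aps,twocolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\makeatletter
\renewcommand{\p@subsection}{}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mal}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Reducing coherent noise to local stochastic noise in fault-tolerant quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

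\begin{abstract}
We prove that a combinatorial guarantee of fault tolerance against stochastic noise carries over to coherent and non-Markovian noise, with no change to the circuit or decoder. Suppose that, under all local stochastic noise of rate $p$, the faulty locations form a set on which every error is corrected exactly, except with probability $\delta(p)<1$. Then any noise obeying the standard locality condition with strength $\eps<1/(2\ee)$ changes the logical channel by at most $\delta(p)$ in diamond norm, where $p=2\ee\eps\ln[1/(2\eps)]$. Nothing is assumed about the code, decoder, gates, or geometry, and the relation between $p$ and $\eps$ is optimal up to a factor of order $\ln(1/\eps)$. For nonadaptive Clifford circuits the reduction is exact. There, Hamiltonian noise of integrated strength $\theta$ per location affects the measurement record precisely as some local stochastic Pauli errors of rate $2\theta$ do, provided those errors may be correlated with the noiseless record. We also examine what can be certified by the depolarizing channel that results from averaging over the Gaussian unitary ensemble (GUE). Surviving one layer of it does not imply a threshold for coherent noise. Exactly correcting the locations struck by two arbitrarily correlated layers does.
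\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Large quantum computations will depend on fault tolerance~\cite{ABO,Kitaev,KLZ}, and the available protocols have become very diverse. They use concatenated codes~\cite{AGP}, topological codes~\cite{Dennis}, and low-density parity-check (LDPC) codes of constant rate~\cite{Gottesman,FGLdecode,FGL}, each with its own decoders and logical gates. Most of their threshold theorems assume \emph{local stochastic} noise. This means that a random set of locations is faulty, and that any $k$ given locations all belong to it with probability at most $p^k$.

Physical errors need not have this form. A miscalibrated pulse, or a coupling to an environment with memory, perturbs every location slightly, and the resulting faults have amplitudes that interfere. Okyay, Hart, Nandkishore, and Friedman~\cite{Okyay} gave one exact link between the two pictures. They showed that evolution for a time $t$ under a Hamiltonian from the Gaussian unitary ensemble (GUE) averages to a depolarizing channel of tunable strength. They studied how well this average represents a single instance, and suggested testing error-correction protocols with such noise. Their proposal raises a general question: when does success against stochastic noise certify success against coherent noise?

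Existing answers concern particular classes of protocols. Concatenated codes have thresholds for very general noise~\cite{ABO,Kitaev,TB,AGP,AKP,NP}. For the surface code, a constant threshold was seen numerically~\cite{BEKP}, while early analytic results required the noise to shrink with the code size~\cite{IP}. He, Nguyen, and Pattison~\cite{HNP} obtained a coherent-noise threshold that decreases polylogarithmically with the circuit volume, and asked for a constant one. Constant thresholds are now known for LDPC codes with perfect measurements~\cite{TK,Han}, and for Markovian circuit noise with suitable single-shot decoders~\cite{CFG,SingleShot}; see also Ref.~\cite{ManyWorlds} for another extended noise model. The arguments for LDPC codes rely on linear distance or on the way errors form clusters. We know of no general principle that converts a stochastic threshold theorem into a coherent one.

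In this work we prove such a principle. We begin in Sec.~\ref{sec:clifford} with nonadaptive Clifford circuits, for which the effect of coherent noise on the measurement record is \emph{exactly} that of local stochastic Pauli errors (Theorem~\ref{thm:clifford}). Section~\ref{sec:generic} contains the main result, Theorem~\ref{thm:main}, which concerns arbitrary protocols. Its only input is the probability that local stochastic faults form a set that the protocol does not correct exactly. That probability, evaluated at a rate of order $\eps\ln(1/\eps)$, bounds the logical error under all local noise of strength $\eps$. A threshold proved by bounding this probability therefore holds for coherent and non-Markovian noise as well, with the same circuit and the same suppression of logical errors.

The proof, given in Sec.~\ref{sec:filters}, reweights the fault paths so that every uncorrected path gets weight zero while the total barely changes. The weights come from a spectral argument of Hoffman type, as used for intersecting families~\cite{Friedgut}. The closest mathematical precedent is Li's recent solution~\cite{Li} of the fractional form of Talagrand's discrete convexity problem~\cite{Talagrand} by a kernel method (see also Ref.~\cite{FangWang}). In our language, Li shows that a local stochastic set can be coupled inside the union of two Bernoulli sets. We use the fact that this kind of argument does not need positive probabilities, and so applies to amplitudes. We then construct a new kernel that lowers the resulting rate from order $\sqrt{\eps}$ to order $\eps\ln(1/\eps)$.

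The hypotheses cannot simply be dropped (Sec.~\ref{subsec:limits}). A code can have a threshold for independent GUE noise and none for coherent noise, although a test with \emph{two} correlated layers of the averaged noise is sufficient (Theorem~\ref{thm:two}). For general protocols it is also not enough to know that the logical error under stochastic noise is small: likely fault sets must be corrected exactly. The rate must be at least linear in $\eps$. We do not know whether the logarithm is needed outside the Clifford case.

\section{Noisy Clifford circuits}
\label{sec:clifford}

Clifford circuits allow coherent noise to be exchanged for stochastic noise with no error term, so we treat them first. The circuit consists of Clifford gates, fresh qubits in the state $\ket{0}$, and Pauli measurements, all fixed in advance. Corrections are tracked in software. The input state is arbitrary and may include magic states.

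The measurement outcomes form a record $y\in\mathbb{F}_2^m$. The noise acts at $n$ locations, labeled by $[n]=\{1,\dots,n\}$. Inserting Pauli operators $E=(E_1,\dots,E_n)$ at these locations shifts the record by a vector $v(E)$, which is additive under multiplication of Pauli operators.

At location $j$, the qubits of that location and a common bath evolve for unit time under
\begin{equation}
\label{eq:Hj}
H_j(s)=\sum_{P}P\otimes B_{j,P}(s),
\end{equation}
where $P$ runs over Pauli operators and the bath operators are bounded, Hermitian, and continuous in $s$. The bath is never reset. We measure the noise by
\begin{equation}
\label{eq:theta}
\theta=\max_j\int_0^1\dd s\sum_{P\neq 1}\norm{B_{j,P}(s)} .
\end{equation}
For example, the single-qubit errors $\ee^{-\ii t\boldsymbol{g}\cdot\boldsymbol{\sigma}}$ of Ref.~\cite{Okyay} have $\theta=t(|g_x|+|g_y|+|g_z|)$.

\begin{theorem}
\label{thm:clifford}
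For every nonadaptive Clifford circuit with the noise \eqref{eq:Hj}, there is a joint distribution of a string $y$ and a Pauli error $E$ such that
\begin{enumerate}
\item[(i)] $y$ is distributed as the noiseless record;
\item[(ii)] $y+v(E)$ is distributed as the noisy record;
\item[(iii)] $\Pr[E_j\neq1\text{ for all }j\in T]\le(2\theta)^{|T|}$ for all $T\subseteq[n]$.
\end{enumerate}
\end{theorem}

The proof appears in App.~\ref{app:jump}. We switch on the noise in small steps and follow the distribution of the record with a jump process, in the manner of Bell's hidden-variable dynamics~\cite{Bell,Aaronson}. A jump need not be unlikely given the past, since interference can empty a configuration in a single step. However, if $a$ and $b$ are the probabilities of a jump given the past and given the future, then a rotation by the angle $\vartheta$ obeys
\begin{equation}
\label{eq:ab}
\sqrt{ab}\le2\vartheta .
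\end{equation}
Every jump is thus unlikely in at least one direction of time, and this is enough to give (iii).

The correlation between $E$ and $y$ is unavoidable, because a rotation can bias a uniformly random outcome. It is irrelevant for parities of the record that are deterministic without noise. These include the \emph{detectors} passed to a decoder and the logical observables of a memory experiment. Their joint distribution is exactly that produced by the Pauli noise $E$. Hence any decoder that reads only the detectors, randomized or not, fails with the same probability as it does under some local stochastic Pauli noise of rate $2\theta$. Neither sparse checks nor a particular decoding rule is required.

\section{Generic noisy protocols}
\label{sec:generic}

We now allow any circuit with $n$ locations, together with noiseless classical processing. Gates may be non-Clifford and may be chosen adaptively. Without noise, this \emph{protocol} implements a channel $\Phi_\emptyset$ from its logical input to its logical output, either of which may be classical. Any encoding or final decoding that is regarded as ideal is part of $\Phi_\emptyset$.

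An \emph{attack} on $R\subseteq[n]$ replaces the operations at the locations in $R$ by arbitrary ones. These may act jointly with a bath that persists throughout the circuit. Adapting the terminology of Ref.~\cite{AGP}, we call $R$ \emph{benign} if no attack on $R$ changes the logical channel, and \emph{malignant} otherwise. The family $\Mal$ of malignant sets is closed under taking supersets and does not contain $\emptyset$.

A random set $S$ is local stochastic of rate $p$ if $\Pr[T\subseteq S]\le p^{|T|}$ for all $T$. We define
\begin{equation}
\label{eq:delta}
\delta(p)=\max_S\,\Pr[S\in\Mal],
\end{equation}
where the maximum is over all such random sets. This is the quantity that combinatorial threshold proofs bound.

\subsection{Fault-path expansion}
\label{subsec:paths}

A \emph{noise model} assigns to each $R\subseteq[n]$ an attack on $R$, which one should think of as the physical noise switched off outside $R$. Let $\Phi_R$ be the resulting logical channel, so that the actual noisy channel is $\Phi=\Phi_{[n]}$. The fault paths are
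\begin{equation}
\label{eq:FS}
F_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\Phi_R ,
\end{equation}
and they satisfy $\Phi_R=\sum_{S\subseteq R}F_S$. The sum of all paths with a fault at every location of $T$ is
\begin{equation}
\label{eq:DeltaT}
\Delta_T=\sum_{S\supseteq T}F_S=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\Phi_{R\cup T^c}.
\end{equation}
The noise is \emph{local with strength} $\eps$ if
\begin{equation}
\label{eq:local}
\norm{\Delta_T}_\diamond\le\eps^{|T|}\quad\text{for all }T\neq\emptyset .
\end{equation}

There is a corresponding notion for amplitudes. Suppose that each $\Phi_R$ arises from an isometry $W_R$ into the output, the discarded registers, and the bath. Form $V_S$ from the $W_R$ as in Eq.~\eqref{eq:FS}. The noise has \emph{amplitude strength} $\eps$ if $\norm{\sum_{S\supseteq T}V_S}\le\eps^{|T|}$ for all $T$. This is the locality condition of Refs.~\cite{AGP,AKP,NP}, where it is verified for weak local couplings to an arbitrary bath, summable long-range couplings, and certain Gaussian baths.

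Condition \eqref{eq:local} covers the following cases, as we check in App.~\ref{app:models}.
\begin{enumerate}
\item[(i)] Each location is accompanied by a channel on its qubits and the bath that is within $\eps$, in diamond norm, of a channel on the bath alone. This includes weak damping, and unitary errors $\ee^{-\ii G_jt}$ with $2t\norm{G_j}\le\eps$ and arbitrary correlations.
\item[(ii)] Noise of amplitude strength $\eps_0$ is local with strength $2\eps_0+\eps_0^2$.
\item[(iii)] An attack on a local stochastic set of rate $p$ is local with strength $2p$.
\end{enumerate}

\subsection{Error of the noisy protocol}
\label{subsec:main}

For $0<\eps<1/(2\ee)$, define the increasing function
\begin{equation}
\label{eq:peps}
p_\eps=2\ee\,\eps\,\ln\frac{1}{2\eps}.
\end{equation}

\begin{theorem}
\label{thm:main}
Consider any protocol, and let $0<\eps<1/(2\ee)$ be such that $\delta(p_\eps)<1$.
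\begin{enumerate}
\item[(a)] Under all local noise of strength $\eps$,
\begin{equation}
\label{eq:main}
\norm{\Phi-\Phi_\emptyset}_\diamond\le\delta(p_\eps).
\end{equation}
\item[(b)] Under all noise of amplitude strength $\eps$, a measurement outcome on the logical output (and a reference system) that is impossible without noise has probability at most $\delta(p_\eps)^2$.
\end{enumerate}
\end{theorem}

The difficulty is that the malignant paths can have an exponentially large total norm, even when their sum is small. We therefore never bound them one at a time.

Every real function of $S\subseteq[n]$ has a unique expansion $h(S)=\sum_{T\subseteq S}\hat h(T)$. We call $h$ an $(\eps,\gamma)$\emph{-filter} if $h(\emptyset)=1$, if $h(S)=0$ for all $S\in\Mal$, and if
\begin{equation}
\label{eq:filter}
\sum_{T\neq\emptyset}|\hat h(T)|\,\eps^{|T|}\le\gamma .
\end{equation}
The values of $h$ on nonempty benign sets are unrestricted and may be negative or very large. This freedom makes the following statement possible.

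\begin{proposition}
\label{prop:filter}
Let $\Mal$ be any family of nonempty subsets of $[n]$ that is closed under taking supersets. If $0<\eps<1/(2\ee)$ and $\delta(p_\eps)<1$, then an $(\eps,\delta(p_\eps))$-filter exists.
\end{proposition}

We prove Proposition~\ref{prop:filter} in Sec.~\ref{sec:filters}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be the filter. If $S$ is benign and nonempty, all the channels in Eq.~\eqref{eq:FS} are equal, so $F_S=0$. If $S$ is malignant, then $h(S)=0$. Hence
\begin{equation}
\label{eq:resum}
\Phi_\emptyset=\sum_Sh(S)F_S=\Phi+\sum_{T\neq\emptyset}\hat h(T)\Delta_T ,
\end{equation}
where the second equality uses $\hat h(\emptyset)=1$ and $\Delta_\emptyset=\Phi$. Equations \eqref{eq:local} and \eqref{eq:filter} give (a).

For (b), let $\psi$ be the purified input and $Q$ the square root of the measurement operator for the outcome. We have $QW_R\psi=0$ for all benign $R$, and so $QV_S\psi=0$ for all benign $S$. Thus $Q\sum_Sh(S)V_S\psi=0$. The same resummation shows that $\sum_Sh(S)V_S$ is within $\delta(p_\eps)$ of $W_{[n]}$. Therefore $\norm{QW_{[n]}\psi}\le\delta(p_\eps)$.
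\end{proof}

The filter appears only in the analysis. The protocol is run as it stands, without twirling and without knowledge of the noise.

\subsection{Threshold theorems}
\label{subsec:thresholds}

A threshold proof commonly exhibits a family $\mathcal{F}$ of bad sets such that every malignant set contains one of them. A union bound then gives $\delta(p)\le\mathcal{W}(p)$, where $\mathcal{W}(p)=\sum_{T\in\mathcal{F}}p^{|T|}$.

\begin{corollary}
\label{cor:threshold}
Suppose a sequence of protocols has $\delta(p_0)\to0$ for some $p_0>0$. Then $\norm{\Phi-\Phi_\emptyset}_\diamond\to0$ uniformly over local noise of any strength $\eps<1/(2\ee)$ with $p_\eps\le p_0$. For any single protocol and such $\eps$, the error is at most $\mathcal{W}(p_\eps)$ whenever $\mathcal{W}(p_\eps)<1$.
\end{corollary}

The framework of Ref.~\cite{HNP} states its results in terms of such families $\mathcal{F}$ and their enumerators $\mathcal{W}$. Corollary~\ref{cor:threshold} thus supplies the constant coherent-noise threshold asked for there, for all schemes in that framework at once. These include universal computation with surface codes and computation with constant space overhead.

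For Clifford memories the hypothesis can be stated without reference to benign sets. A \emph{stabilizer memory} is a nonadaptive Clifford circuit that acts as the logical identity without noise, followed by a Pauli correction. The correction is any deterministic function of the detectors that is trivial when no detector is flipped. In App.~\ref{app:memory} we show that $\delta(p)$ is then the largest logical error probability under local stochastic Pauli noise of rate $p$. Together with case (iii) of Sec.~\ref{subsec:paths}, this gives an equivalence.

\begin{corollary}
\label{cor:iff}
A sequence of stabilizer memories has a nonzero threshold against local noise if and only if it has a nonzero threshold against local stochastic Pauli noise.
\end{corollary}

Here a threshold means that the error tends to zero uniformly over the stated class of noise. The decoder is the same in both statements, so efficient decoders, such as that of Ref.~\cite{FGLdecode}, remain available.

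\subsection{Gaussian noise}
\label{subsec:gue}

Let each location have dimension $N$ and suffer the error $\ee^{-\ii G_jt}$. If the $G_j$ are independent with density proportional to $\ee^{-\tr G^2}$, the average channel depolarizes each location independently with a probability $f(t)$~\cite{Okyay}. For qubits,
\begin{equation}
\label{eq:f}
f(t)=\tfrac23\big[1-(1-t^2)\,\ee^{-t^2/2}\big].
\end{equation}
The set struck by one layer of averaged noise is thus a Bernoulli set of density $f(t)$. For two layers with arbitrary mutual correlation, we define
\begin{equation}
\label{eq:delta2}
\delta_2(q)=\max\,\Pr[A\cup A'\in\Mal],
\end{equation}
where the maximum is over all couplings of two Bernoulli sets $A,A'$ of density $q$.

\begin{theorem}
\label{thm:two}
Consider any protocol, and let $0<q<1$ be such that $\delta_2(q)<1$. Under all local noise of strength $\eps\le q/(1-q)$, we have $\norm{\Phi-\Phi_\emptyset}_\diamond\le\delta_2(q)$.
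\end{theorem}

We prove this in Sec.~\ref{subsec:binary}. Taking $q=f(t)$ gives a version of the test proposed in Ref.~\cite{Okyay} that is valid for every protocol. If the locations struck by two correlated layers of GUE noise are benign with high probability, then the protocol tolerates all local noise of strength $f(t)/[1-f(t)]$.

We can also treat individual instances of Gaussian noise whose average is not a product of depolarizing channels. Expand each $G_j$ in a Hilbert--Schmidt orthonormal basis of Hermitian matrices. Assume that the $nN^2$ coefficients are jointly Gaussian, with a covariance matrix of operator norm at most $\lambda/2$, and that $\norm{\E G_j}\le\mu$. Independent GUE noise has $\lambda=1$ and $\mu=0$. Let $\Phi^G$ be the logical channel for one instance, and set
\begin{equation}
\label{eq:epsG}
\eps=2t\Big[\mu+\sqrt{\lambda(N^2+1)/2}\Big].
\end{equation}
If $\eps<1/(2\ee)$ and $\delta(p_\eps)<1$, then
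\begin{equation}
\label{eq:typical}
\E\,\norm{\Phi^G-\Phi_\emptyset}_\diamond\le\delta(p_\eps),
\end{equation}
as we derive in App.~\ref{app:gauss}. By Markov's inequality, all but a fraction $\sqrt{\delta(p_\eps)}$ of the instances have error at most $\sqrt{\delta(p_\eps)}$.

\subsection{Limits of the reduction}
\label{subsec:limits}

Three examples, worked out in App.~\ref{app:examples}, show what cannot be improved. The first two use the familiar sensitivity of Shor's code to uniform rotations~\cite{Shor,Debroy}.

\begin{proposition}
\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] There are stabilizer memories whose error tends to zero under independent single-qubit GUE noise for every $t\le1/3$, but which fail with certainty under unitary noise whose strength tends to zero.
\item[(b)] Theorem~\ref{thm:main} is false if $p_\eps$ is replaced by $\eps/(8\pi)$. Theorem~\ref{thm:clifford} is false if $2\theta$ is replaced by $\theta/(4\pi)$.
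\item[(c)] There are protocols whose error tends to zero uniformly over local stochastic noise of any fixed rate $p<1/4$, but which fail with certainty under unitary noise whose strength tends to zero.
\end{enumerate}
\end{proposition}

Part (a) shows that the stochastic hypothesis must allow correlations. Part (c) shows that, beyond stabilizer memories, it must concern sets that are corrected exactly.

\section{Fault-path filters}
\label{sec:filters}

It remains to construct the filters. We attach two auxiliary random variables $r_j$ and $r_j'$ to each location, and allow a fault there only for certain pairs of values. The strings $r$ and $r'$ play the roles of the past and the future in Eq.~\eqref{eq:ab}. We then discard the unlikely values of each string separately, in such a way that the remaining pairs never allow a malignant set.

\subsection{Filters from kernels}
\label{subsec:kernel}

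Let $\Omega$ be a probability space. A bounded, real, symmetric function $K$ on $\Omega\times\Omega$ is an $\eps$\emph{-kernel} if, as an integral operator on $L^2(\Omega)$, it fixes the constants and has norm at most $1/\eps$ on functions of mean zero. A pair $r,r'\in\Omega^n$ is \emph{failing} if
\begin{equation}
\{j:K(r_j,r_j')\neq0\}\in\Mal .
\end{equation}

\begin{lemma}
\label{lem:kernel}
Let $K$ be an $\eps$-kernel. Let $\A,\A'\subseteq\Omega^n$ have product measures $1-a$ and $1-a'$, with $a+a'\le\gamma<1$. If $\A\times\A'$ contains no failing pair, then an $(\eps,\gamma)$-filter exists.
\end{lemma}

\begin{proof}
Let $\xi=\mathbf{1}_{\A}/(1-a)$ and $\xi'=\mathbf{1}_{\A'}/(1-a')$. With $r$ and $r'$ independent, define
\begin{equation}
\label{eq:hdef}
h(S)=\E\Big[\xi(r)\,\xi'(r')\prod_{j\in S}K(r_j,r_j')\Big].
\end{equation}
Clearly $h(\emptyset)=1$. If $S\in\Mal$, the product is nonzero only for failing pairs, because $\Mal$ is closed under supersets. Hence $h(S)=0$.

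Write $K=1+K_0$. The constant kernel $1$ is the orthogonal projector $\Pi$ onto constants. The operator $K_0$ is supported on the range of $\Pi^\perp=\mathrm{id}-\Pi$, and $\norm{K_0}\le1/\eps$. Expanding the product in Eq.~\eqref{eq:hdef} gives
\begin{equation}
\hat h(T)=\big\langle\xi,\,(K_0^{\otimes T}\otimes\Pi^{\otimes T^c})\,\xi'\big\rangle .
\end{equation}
Let $\xi_T=[(\Pi^\perp)^{\otimes T}\otimes\Pi^{\otimes T^c}]\,\xi$, and define $\xi'_T$ likewise. Then
\begin{equation}
|\hat h(T)|\,\eps^{|T|}\le\norm{\xi_T}\,\norm{\xi_T'} .
\end{equation}
The $\xi_T$ are orthogonal and sum to $\xi$. Therefore $\sum_{T\neq\emptyset}\norm{\xi_T}^2$ is the variance of $\xi$, which equals $a/(1-a)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{T\neq\emptyset}|\hat h(T)|\,\eps^{|T|}\le\sqrt{\frac{aa'}{(1-a)(1-a')}} .
\end{equation}
Since $(1-a)(1-a')\ge1-\gamma+aa'$ and $aa'\le\gamma^2/4$, the right side is at most $\gamma/(2-\gamma)\le\gamma$.
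\end{proof}

\subsection{Two-valued kernel}
\label{subsec:binary}

Take $\Omega=\{0,1\}$, with probability $q$ for the value $1$, and set
\begin{equation}
\label{eq:Kbinary}
K=\begin{pmatrix}0&1/q\\[2pt]1/q&(2q-1)/q^2\end{pmatrix}.
\end{equation}
This is the kernel familiar from biased intersection theorems~\cite{Friedgut}, and the argument of this subsection is the counterpart for amplitudes of Li's result~\cite{Li}. The associated operator fixes the constants, and its other eigenvalue is $-(1-q)/q$. It is thus an $\eps$-kernel for all $\eps\le q/(1-q)$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Identify points of $\Omega^n$ with sets. Since $K(0,0)=0$, a failing pair has $A\cup A'\in\Mal$. Form the bipartite graph whose edges are the pairs with $A\cup A'\in\Mal$, and weight each vertex by its Bernoulli probability. By the max-flow min-cut theorem, the largest probability that a coupling gives to the edges equals the smallest weight of a vertex cover. There is therefore a cover of weight $\delta_2(q)$. Let $\A$ and $\A'$ be its complements on the two sides. Lemma~\ref{lem:kernel} gives an $(\eps,\delta_2(q))$-filter, and Eq.~\eqref{eq:resum} completes the proof.
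\end{proof}

The union $A\cup A'$ is local stochastic of rate $2\sqrt q$. This already transfers thresholds, but at the cost of a square root. The loss occurs because a single rare value, on either side, suffices to allow a fault.

\subsection{Hyperbolic kernel}
\label{subsec:hyperbolic}

To avoid this loss, we allow a fault only if the two values are \emph{jointly} rare. Take $\Omega=(0,1]$ with the uniform measure. Put $\eta=4\eps^2$ and $\tilde r=\max(r,\eta)$, and define
\begin{equation}
\label{eq:Khyp}
K(r,r')=\begin{cases}\dfrac1\eta\Big(1+\ln\dfrac{\tilde r\,\tilde r'}{\eta}\Big),&rr'\le\eta,\\[8pt]0,&rr'>\eta .\end{cases}
\end{equation}
This is a continuous analogue of Smolyak's combination formula on a hyperbolic cross~\cite{Smolyak}. We need two facts, both proved in App.~\ref{app:hyp}.

\begin{lemma}
\label{lem:hyp}
Let $0<\eps<1/(2\ee)$.
\begin{enumerate}
\item[(a)] The function \eqref{eq:Khyp} is an $\eps$-kernel.
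\item[(b)] If $r_1,\dots,r_k$ are independent and uniform, with $k\ge1$, then $\Pr[r_1\cdots r_k\le(2\eps)^k]\le p_\eps^k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Write $p=p_\eps$ and $\delta=\delta(p)$. The number $\delta$ is the value of a linear program. It is the largest total mass of a nonnegative measure $\nu$ on $\Mal$ such that $\nu\{S:S\supseteq T\}\le p^{|T|}$ for all $T$, including $T=\emptyset$. (Any remaining probability can be placed on the empty set.) By duality, there are weights $w_T\ge0$ with
\begin{equation}
\label{eq:dual}
\sum_Tw_Tp^{|T|}=\delta,\qquad\sum_{T\subseteq S}w_T\ge1\ \ \text{for }S\in\Mal .
\end{equation}

Say that $r\in\Omega^n$ \emph{marks} a nonempty set $T$ if $\prod_{j\in T}r_j\le(2\eps)^{|T|}$, and define
\begin{equation}
Y(r)=\frac{w_\emptyset}{2}+\sum_{T\text{ marked by }r}w_T .
\end{equation}
Lemma~\ref{lem:hyp}(b) gives $\E Y\le\delta/2$.

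Suppose that $r,r'$ is a failing pair. Then some $S\in\Mal$ has $r_jr_j'\le(2\eps)^2$ for all $j\in S$. Every nonempty $T\subseteq S$ is consequently marked by $r$ or by $r'$. By Eq.~\eqref{eq:dual},
\begin{equation}
\label{eq:sep}
Y(r)+Y(r')\ge1 .
\end{equation}

For $0<s<1$, take $\A=\{Y<s\}$ and $\A'=\{Y<1-s\}$. By Eq.~\eqref{eq:sep}, $\A\times\A'$ contains no failing pair. Moreover,
\begin{equation}
\int_0^1\dd s\,\big(\Pr[Y\ge s]+\Pr[Y\ge1-s]\big)\le2\,\E Y\le\delta .
\end{equation}
Some $s$ therefore gives $a+a'\le\delta$. Lemmas~\ref{lem:kernel} and \ref{lem:hyp}(a) now provide the filter.
\end{proof}

\section{Outlook}
\label{sec:outlook}

We have shown that the probability of a malignant set under local stochastic noise controls the error of any protocol under local coherent noise. The rate is $2\ee\eps\ln[1/(2\eps)]$ in general. For nonadaptive Clifford circuits there is an exact description of the record by Pauli errors of rate $2\theta$. A protocol that comes with a combinatorial threshold proof therefore needs no separate argument to establish a threshold for coherent or non-Markovian local noise.

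The most immediate open question is whether the logarithm can be removed. It has a purely combinatorial form. Let $\nu$ be a \emph{signed} measure on subsets of $[n]$, of total mass one, with $|\nu\{S:S\supseteq T\}|\le\eps^{|T|}$ for all $T$ and some $\eps<1/(2\ee)$. Proposition~\ref{prop:filter}, applied to the supersets of the members of its support, shows that the support carries a local stochastic \emph{probability} measure of rate $p_\eps$. We do not know whether a constant multiple of $\eps$ always suffices.

Two other limitations deserve mention. Our bounds hold for the worst local noise, and the Pauli errors of Theorem~\ref{thm:clifford} come with no efficient sampling algorithm. The results thus establish thresholds but do not predict their values for a given device. In addition, Eq.~\eqref{eq:typical} gives no constant threshold for untruncated GUE noise that is static in time, since $\lambda$ then grows with the depth of the circuit. Such noise produces rare locations that are permanently and strongly faulty, which lies outside condition \eqref{eq:local}. Static noise of bounded norm is covered by Theorem~\ref{thm:main}.

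\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}

\section{Jump process for Clifford circuits}
\label{app:jump}

Here we prove Theorem~\ref{thm:clifford}. Replace each measurement by a Clifford gate that copies its outcome onto a fresh record qubit, and read all the record qubits at the end. The noiseless circuit is then a Clifford unitary. Let $\Pi_x$ project onto the record value $x$, and purify the initial state of the circuit and bath.

\subsection{Elementary rotations}

Suppose first that the noise is a product of steps $\exp(-\ii P_k\otimes B_k)$ for $k=1,\dots,M$, each belonging to one location. Set $\vartheta_k=\norm{B_k}$. Commuting all steps to the end of the circuit turns them into $u_k=\exp(-\ii\tilde P_k\otimes B_k)$. Here $\tilde P_k$ is a Hermitian Pauli operator with $\tilde P_k\Pi_x=\Pi_{x+v_k}\tilde P_k$, and $v_k$ is the shift of the record caused by $P_k$.

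Let $\psi_0$ be the noiseless final state, and put $\psi_k=u_k\psi_{k-1}$ and $\pi_k(x)=\norm{\Pi_x\psi_k}^2$. Then $\pi_0$ and $\pi_M$ are the distributions of the noiseless and noisy records. We build a Markov chain $X_0,\dots,X_M$ in which $X_k$ has distribution $\pi_k$.

If $v_k=0$, then $\pi_k=\pi_{k-1}$ and the chain stays put. Otherwise $u_k$ commutes with $\Pi_x+\Pi_{x+v_k}$, so it conserves the total probability $w$ of each pair $\{x,x+v_k\}$. If the two probabilities in a pair do not change, the chain again stays put. In the remaining case, call the member that loses probability $x$ and the other $x'$. Write
\begin{equation}
\pi_{k-1}(x')=w\sin^2\alpha,\qquad\pi_k(x')=w\sin^2\beta,
\end{equation}
with $0\le\alpha<\beta\le\pi/2$.

Let $\phi$ be the normalized component of $\psi_{k-1}$ in this pair. The Cauchy--Schwarz inequality within each of the two sectors gives $|\langle\phi,u_k\phi\rangle|\le\cos(\beta-\alpha)$. Hence
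\begin{equation}
\label{eq:angle}
\vartheta_k^2\ge\norm{\phi-u_k\phi}^2\ge2-2\cos(\beta-\alpha)\ge\sin^2(\beta-\alpha).
\end{equation}

The probability that must move from $x$ to $x'$ is
\begin{equation}
J=w\sin(\beta-\alpha)\sin(\beta+\alpha).
\end{equation}
We let the chain jump from $x$ to $x'$ with probability $a=J/(w\cos^2\alpha)\le1$, and never from $x'$ to $x$. Conditioned on $X_k=x'$, a jump has occurred with probability $b=J/(w\sin^2\beta)$. Since $\alpha<\beta$, we have $\sin(\alpha+\beta)\le2\cos\alpha\sin\beta$. Thus
\begin{equation}
\label{eq:abproof}
\sqrt{ab}=\sin(\beta-\alpha)\,\frac{\sin(\alpha+\beta)}{\cos\alpha\sin\beta}\le2\vartheta_k ,
\end{equation}
which is Eq.~\eqref{eq:ab}.

\subsection{Joint probability of jumps}

Let $I_k$ be the indicator of $X_k\neq X_{k-1}$. Define $a_k=\Pr[I_k=1\mid X_{k-1}]$ and $b_k=\Pr[I_k=1\mid X_k]$, and adopt the convention $0/0=0$. The Markov property gives
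\begin{equation}
\begin{split}
\E[I_k/a_k\mid X_0,\dots,X_{k-1}]&\le1,\\
\E[I_k/b_k\mid X_k,\dots,X_M]&\le1 .
\end{split}
\end{equation}
Fix a set $\mathcal{J}$ of steps. Removing factors from the last to the first shows that $\E\prod_{k\in\mathcal{J}}I_k/a_k\le1$. Removing them in the opposite order shows that $\E\prod_{k\in\mathcal{J}}I_k/b_k\le1$. By Eq.~\eqref{eq:abproof}, $I_k\le2\vartheta_kI_k/\sqrt{a_kb_k}$ almost surely. The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{eq:joint}
\E\prod_{k\in\mathcal{J}}I_k\le\prod_{k\in\mathcal{J}}2\vartheta_k .
\end{equation}

Set $y=X_0$. Let $E_j$ be the product, up to phase, of the $P_k$ over the steps of location $j$ at which a jump occurs. Then $X_M=y+v(E)$, which proves (i) and (ii). If $E_j\neq1$ for every $j\in T$, each such location contains a jump with $P_k\neq1$. Summing Eq.~\eqref{eq:joint} over the choice of one step per location bounds the probability of this event by
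\begin{equation}
\label{eq:sumsteps}
\prod_{j\in T}\Big(2\sum_{k\in j,\ P_k\neq1}\vartheta_k\Big).
\end{equation}

Finally, the evolution generated by Eq.~\eqref{eq:Hj} is the norm limit of Trotter products of elementary steps. In that limit the sums in Eq.~\eqref{eq:sumsteps} tend to the integrals in Eq.~\eqref{eq:theta}. The pair $(y,E)$ takes finitely many values, so its distributions have a convergent subsequence. The limit satisfies (i)--(iii). \qed

\section{Noise models}
\label{app:noise}

\subsection{Channels, amplitudes, and stochastic faults}
\label{app:models}

We verify the three cases of Sec.~\ref{subsec:paths}.

In case (i), switching off a location means replacing its noise channel by the nearby channel on the bath alone. By Eq.~\eqref{eq:DeltaT}, $\Delta_T$ is a composition of channels and of $|T|$ differences of channels, each of norm at most $\eps$. Submultiplicativity gives Eq.~\eqref{eq:local}, and the bound survives averaging over any random choice of the channels. For a unitary error, the distance from the identity channel is at most $2\norm{\ee^{-\ii Gt}-1}\le2t\norm{G}$.

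In case (ii), put $\Lambda_T=\sum_{S\supseteq T}V_S$. Given $R$, let $z_j=0$ for $j\in R$ and $z_j=-1$ otherwise, and let $z^T=\prod_{j\in T}z_j$. Then $W_R=\sum_Tz^T\Lambda_T$ and $\Phi_R=\sum_Tz^T\Delta_T$, and such expansions are unique. Using $z_j^2=-z_j$, we find
\begin{equation}
\Delta_T(\rho)=\sum_{T_1\cup T_2=T}(-1)^{|T_1\cap T_2|}\tr'\big(\Lambda_{T_1}\rho\,\Lambda_{T_2}^\dagger\big),
\end{equation}
where $\tr'$ discards everything but the logical output. Hence $\norm{\Delta_T}_\diamond\le(2\eps_0+\eps_0^2)^{|T|}$.

In case (iii), let the attack on the random set $S$ produce the channel $\Phi^{(S)}$. Define $\Phi_R$ by carrying out this attack when $S\subseteq R$ and doing nothing otherwise. For nonempty $S$ we then have $F_S=\Pr[S]\,(\Phi^{(S)}-\Phi_\emptyset)$. Thus $\norm{\Delta_T}_\diamond\le2p^{|T|}\le(2p)^{|T|}$ for $T\neq\emptyset$.

\subsection{Stabilizer memories}
\label{app:memory}

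Defer the measurements as in App.~\ref{app:jump}. A Pauli error at a location may act on any of its outputs, including a record qubit. Each Pauli error flips a definite set of detectors and induces a definite logical Pauli operator. It is therefore either corrected with certainty or causes a logical error with certainty.

Suppose that all Pauli errors supported in $S$ are corrected. Dilate an attack on $S$ to a unitary, and expand it in Pauli errors with bath operators as coefficients. Each term leaves the logical input intact, in a tensor product with a vector that does not depend on that input. The same is true of the sum, so $S$ is benign.

It follows that $S$ is malignant exactly when it supports an uncorrected Pauli error. No Pauli noise on a local stochastic set can then fail with probability above $\delta(p)$. Choosing an uncorrected error on each malignant set attains $\delta(p)$, and gives $\norm{\Phi-\Phi_\emptyset}_\diamond=2\delta(p)$. Corollary~\ref{cor:iff} follows from Corollary~\ref{cor:threshold} and case (iii) above.

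\subsection{Correlated Gaussian Hamiltonians}
\label{app:gauss}

Let $Z_j$ be the Hilbert--Schmidt norm of $G_j-\E G_j$. For each instance, the argument for case (i) gives
\begin{equation}
\label{eq:instance}
\norm{\Delta_T^G}_\diamond\le\prod_{j\in T}2t(\mu+Z_j).
\end{equation}

Let $|T|=k\ge1$ and $D=kN^2$. The sum $\sum_{j\in T}Z_j^2$ is stochastically dominated by $(\lambda/2)\chi^2_D$, where $\chi_D^2$ is a chi-squared variable. Its moments obey
\begin{equation}
\E(\chi_D^2)^{k/2}\le\Big[\prod_{i=0}^{k-1}(D+2i)\Big]^{1/2}\le(D+k)^{k/2}.
\end{equation}
The inequality of arithmetic and geometric means now yields
\begin{equation}
\E\prod_{j\in T}Z_j\le\E\Big(\frac1k\sum_{j\in T}Z_j^2\Big)^{k/2}\le\Big[\frac{\lambda(N^2+1)}{2}\Big]^{k/2}.
\end{equation}
Expanding the product in Eq.~\eqref{eq:instance} gives $\E\norm{\Delta_T^G}_\diamond\le\eps^{|T|}$, with $\eps$ as in Eq.~\eqref{eq:epsG}. The filter does not depend on $G$. We may therefore apply Eq.~\eqref{eq:resum} to each instance, take norms, and average, which proves Eq.~\eqref{eq:typical}.

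\section{Properties of the hyperbolic kernel}
\label{app:hyp}

\subsection{Operator norm}

We prove Lemma~\ref{lem:hyp}(a). The kernel is visibly bounded and symmetric. For a bounded real function $\xi$ on $(0,1]$, let $\bar\xi(s)=s^{-1}\int_0^s\xi(r)\,\dd r$. We claim that
\begin{equation}
\label{eq:bilinear}
\begin{split}
\langle\xi,K\zeta\rangle={}&\bar\xi(\eta)\,\bar\zeta(1)\\
&+\int_\eta^1\frac{\dd s}{s}\,\big[\xi(s)-\bar\xi(s)\big]\,\bar\zeta(\eta/s).
\end{split}
\end{equation}
To check this, we read off the coefficient of $\xi(r)\zeta(r')$ on the right. The first term contributes $1/\eta$ when $r\le\eta$. The term containing $\xi(s)$ contributes $1/\eta$ when $r>\eta$ and $rr'\le\eta$. The term containing $\bar\xi(s)$ contributes
\begin{equation}
-\frac1\eta\int_{\tilde r}^{\eta/\tilde r'}\frac{\dd s}{s}=\frac1\eta\ln\frac{\tilde r\,\tilde r'}{\eta}
\end{equation}
when $\tilde r\,\tilde r'\le\eta$, and zero otherwise. Since $\tilde r\,\tilde r'\le\eta$ is equivalent to $rr'\le\eta$, the contributions sum to Eq.~\eqref{eq:Khyp}.

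Setting $\xi=1$ in Eq.~\eqref{eq:bilinear} gives $\langle1,K\zeta\rangle=\bar\zeta(1)=\langle1,\zeta\rangle$. By symmetry, $K$ fixes the constants.

Next, the derivative of $s\bar\xi(s)^2$ is $2\xi\bar\xi-\bar\xi^2$ almost everywhere. Integrating gives
\begin{equation}
\norm{\xi-\bar\xi}^2=\norm{\xi}^2-\bar\xi(1)^2\le\norm{\xi}^2 ,
\end{equation}
and hence Hardy's inequality $\norm{\bar\xi}\le2\norm{\xi}$. If $\zeta$ has mean zero, the first term of Eq.~\eqref{eq:bilinear} vanishes. The Cauchy--Schwarz inequality and the substitution $u=\eta/s$ then give
\begin{align}
|\langle\xi,K\zeta\rangle|&\le\norm{\xi-\bar\xi}\,\Big[\frac1\eta\int_\eta^1\bar\zeta(u)^2\,\dd u\Big]^{1/2}\notag\\
&\le\frac{2}{\sqrt\eta}\,\norm{\xi}\,\norm{\zeta}=\frac{\norm{\xi}\,\norm{\zeta}}{\eps}.
\end{align}
Bounded functions are dense in $L^2$, so this proves (a).

\subsection{Tail bound}

For Lemma~\ref{lem:hyp}(b), put $\tau=\ln[1/(2\eps)]>1$. The variables $-\ln r_j$ are independent unit exponentials, so
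\begin{equation}
\begin{split}
\Pr[r_1\cdots r_k\le\ee^{-k\tau}]&=\ee^{-k\tau}\sum_{i=0}^{k-1}\frac{(k\tau)^i}{i!}\\
&\le(\tau\ee^{-\tau})^k\sum_{i=0}^{k-1}\frac{k^i}{i!}.
\end{split}
\end{equation}
In the full series for $\ee^k$, and for $0\le l<k$, the ratio of the term $i=k+l$ to the term $i=k-1-l$ is $k^{2l+1}/\prod_{u=-l}^{l}(k+u)\ge1$. The last sum above is thus at most $\ee^k/2$. Since $\ee\tau\ee^{-\tau}=p_\eps$, this proves (b). \qed

\section{Counterexamples}
\label{app:examples}

Here we prove Proposition~\ref{prop:limits}. In each example the only noisy locations are one idle step on each qubit.

\subsection{Shor codes}

Take $L$ blocks of $b$ qubits, with $L$ and $b$ odd. The logical states are the $L$-fold tensor powers of $(\ket{0\cdots0}\pm\ket{1\cdots1})/\sqrt2$. Bit flips are decoded by majority within each block, and sign flips by majority over the blocks.

Apply $\ee^{-\ii\pi Z/(2b)}$ to every qubit. This reverses the sign in every block, so it causes a logical error with certainty and with trivial syndrome. The noise has $\theta=\pi/(2b)$ and is local with strength $\eps=\pi/b$.

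For part (a), let $L=2^b+1$. Equation \eqref{eq:f} gives $f(t)\le t^2<1/8$ for $t\le1/3$. Under the averaged GUE channel, each qubit has a bit flip with probability $f/2$. Each block has a sign flip with probability $[1-(1-f)^b]/2$. The Chernoff and Hoeffding bounds limit the probability of a logical error to
\begin{equation}
L\,[f(2-f)]^{b/2}+\exp\!\big[-L(1-f)^{2b}/2\big].
\end{equation}
For $f\le1/8$, the first term is at most $2(15/16)^{b/2}$, and $L(1-f)^{2b}\ge(49/32)^b$. Both terms therefore vanish as $b\to\infty$, while the strength $\pi/b$ of the fatal rotation also tends to zero.

For part (b), let $L=b$. A malignant set must contain more than half of some block, or meet more than half of the blocks. For $p=1/(8b)$, a union bound gives
\begin{equation}
\delta(p)\le b\,(4p)^{b/2}+(4bp)^{b/2}\longrightarrow0 .
\end{equation}
Since $p=\eps/(8\pi)=\theta/(4\pi)$, the rotation above contradicts both of the strengthened statements for large $b$. For Theorem~\ref{thm:clifford}, one prepares a logical basis state and measures the stabilizers and the corresponding logical operator.

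\subsection{Inexact correction}

For part (c), prepare $n$ qubits in $\ket{0}$ and let each idle for one step. Then apply $\ee^{\ii\vartheta X}$ to each qubit, with $\vartheta=n^{-1/4}$, and measure it. The protocol reports failure if all outcomes are zero.

Under local stochastic noise of rate $p<1/4$, more than half of the locations are faulty with probability at most $(4p)^{n/2}$. Otherwise, at least $n/2$ qubits each give the outcome zero independently with probability $\cos^2\vartheta$. The probability of failure is thus at most $(4p)^{n/2}+\cos^n\vartheta$, which tends to zero. Under the coherent error $\ee^{-\ii\vartheta X}$ on every qubit, whose strength is at most $2\vartheta$, failure is certain. There is no conflict with Theorem~\ref{thm:main}, because every nonempty set of locations is malignant. \qed

\end{document}
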